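# A Square-Root Law for Lipschitz Complementarity Problems under Karamardian's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a complementarity problem for a 1-Lipschitz mapping on a closed convex cone in a Hilbert space. Suppose that Karamardian's condition holds with an unknown compact set of dimension at most $k$, lying in the unit ball of a known subspace of dimension $d\ge k\ge1$. It is shown that, for $0<\varepsilon\le1$, an $\varepsilon$-solution can be found with $(40/\varepsilon)^{12\sqrt{kd}}$ evaluations of the mapping. If the cone has interior points relative to the subspace, $kd$ is large and $\varepsilon$ is small enough, then the exponent is optimal up to an absolute constant factor, even for randomized algorithms.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $B$ is its closed unit ball, and $K\subset H$ is a closed convex cone with dual cone $K^*$. We write $P_A$ for the metric projection onto a closed convex set $A$, and $B_V=B\cap V$ for a subspace $V$. Given $F:K\to H$, we call $x\in K$ an *$\varepsilon$-solution* of the complementarity problem if there is a $y$ with

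$$y\in K^*,\qquad \langle x,y\rangle=0,\qquad \|F(x)-y\|\le\varepsilon. \tag{1}$$

A nonempty compact set $D\subset K$ is a *test set* for $F$ if, for each $x\in K\setminus D$, some $z\in D$ satisfies

$$\langle x-z,F(x)\rangle>0. \tag{2}$$

The existence of a test set is the condition of Karamardian [12]. Yao [14] proved that it guarantees an exact solution in Hilbert space, even for upper semicontinuous point-to-set mappings with compact convex values. That proof solves auxiliary problems on convex sets containing $D$, so it uses $D$ itself. We ask what it is worth to know only that a test set of small dimension exists.

Fix a subspace $E\subset H$ of finite dimension $d$ and an integer $1\le k\le d$. Let $\mathcal F$ be the class of 1-Lipschitz mappings $F:K\to H$ having a test set $D\subset K\cap B_E$ whose affine hull has dimension at most $k$. An *algorithm* knows $K,E,k$ and $\varepsilon$, but not $D$. It evaluates $F$ at successive points of $K$ and then returns a point of $K$. Each point is a measurable function of the earlier values and, for a randomized algorithm, of a random seed. Only evaluations are counted.

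The two extreme cases have been studied. A test set consisting of one point is a solution of the Minty inequality. On compact convex domains, the existence of such a solution allows a cost polynomial in $1/\varepsilon$ [8], and in $\mathbb R^d$ a cost polynomial in $d$ and $\log(1/\varepsilon)$ [1]. The case $k=d$ contains the Lipschitz fixed point problem, whose cost is a power of $1/\varepsilon$ with exponent of order $d$ [4, 5, 11]. Between these extremes, a grid search has exponent $O(k)$ if $D$ is given and $O(d)$ if it is not. We have found no better bound for unknown $D$ in the literature.

The purpose of this paper is to show that the correct order of the exponent is the geometric mean $\sqrt{kd}$. The upper bound holds on every cone. The lower bound assumes that $K\cap E$ has interior in $E$, that $kd$ exceeds an absolute constant, and that $\varepsilon$ is small enough. For the orthant $\mathbb R^d_+$, it is enough that $\varepsilon\le d^{-91}$. The numerical constants have not been optimized.

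## 2. The Main Results

We begin with two lemmas for the upper bound. In both, $F\in\mathcal F$ and $D$ is a test set as in the definition of $\mathcal F$. The first lemma is based on Tseng's forward-backward-forward step [13]. A similar step is used for strict separation in [1].

**Lemma 2.1.** *For $w\in H$ put*

$$x(w)=P_K\big(w-F(P_Kw)\big),\qquad y(w)=x(w)-w+F(P_Kw),\qquad G(w)=F(x(w))-y(w).$$

*Then $G$ is 4-Lipschitz, $x(w)$ is a $\|G(w)\|$-solution, and for every $w$ there is $z\in D$ with*

$$\langle w-z,G(w)\rangle\ge\tfrac12\|G(w)\|^2. \tag{3}$$

**Proof.** The mapping $\psi(w)=w-F(P_Kw)$ is 2-Lipschitz. By Moreau's decomposition, $x=P_K\psi$, $y=P_{K^*}(-\psi)$ and $\langle x,y\rangle=0$. This gives the first two assertions.

Since $x\in K$, we have

$$\|G-(w-x)\|=\|F(x)-F(P_Kw)\|\le\|x-P_Kw\|\le\|w-x\|.$$

Squaring gives $\langle w-x,G\rangle\ge\frac12\|G\|^2$. Choose $z$ by (2), or take $z=x$ if $x\in D$. Then $\langle x-z,G\rangle=\langle x-z,F(x)\rangle+\langle z,y\rangle\ge0$. Adding the two inequalities gives (3). ∎

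Recall that for $0<t\le1$, a $t$-separated subset of the unit ball of a $p$-dimensional normed space has at most $(3/t)^p$ points. Hence every subset of that ball has a $t$-net of at most this size. Let $Z$ be the linear span of $D$, so that $\dim Z\le k+1$.

**Lemma 2.2.** *Let $0<\varepsilon\le1$ and let $V\subset E$ be a subspace of dimension $p$. With at most $2(216/\varepsilon^2)^p$ evaluations one can find either an $\varepsilon$-solution or a pair $(g,\theta)\in B_E\times[-1,1]$ such that*

$$\|P_Vg\|\le\theta+\varepsilon/8,\qquad \|P_Zg\|\ge\theta+\varepsilon/2. \tag{4}$$

**Proof.** Evaluate $G$ on a $t$-net of $B_V$, where $t=\varepsilon^2/72$. Each value of $G$ costs two evaluations of $F$. If some value has norm at most $\varepsilon$, Lemma 2.1 supplies an $\varepsilon$-solution. Suppose that none has.

Since $G$ is continuous and $B_V$ is compact and convex, there is $w^*\in B_V$ with $\langle u-w^*,G(w^*)\rangle\ge0$ for all $u\in B_V$ [14, Lemma 2.1]. A net point $w$ within distance $t$ of $w^*$ satisfies

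$$\langle w-u,G(w)\rangle\le t\|G(w)\|+8t\le\tfrac{\varepsilon}{8}\|G(w)\|\qquad\text{for all }u\in B_V.$$

Select any net point $w$ for which the first expression is bounded by the last for all $u\in B_V$. This requires no further evaluations. Put $g=P_EG(w)/\|G(w)\|$ and $\theta=-\langle w,g\rangle$. The first inequality in (4) follows from the choice of $w$. The second follows from (3), because $D\subset B_Z$. ∎

For $V\supset Z$ the inequalities (4) are incompatible. The choices $V=Z$ and $V=E$ therefore give the two grid bounds mentioned in the introduction. To do better, we let $V$ be a sum of several sampled candidates for $Z$. Sampling followed by elimination or reweighting is the device of Clarkson [6] and of Brönnimann and Goodrich [3].

**Theorem 2.3.** *Let $K$ be any closed convex cone and let $0<\varepsilon\le1$. There is a deterministic algorithm which finds an $\varepsilon$-solution for every $F\in\mathcal F$ with at most $(40/\varepsilon)^{12\sqrt{kd}}$ evaluations.*

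**Proof.** Measure the distance between subspaces of $E$ by the operator norm of the difference of their projections. Take an $\varepsilon/8$-net of the subspaces of dimension at most $k+1$, with at most $(24/\varepsilon)^{d^2}$ members. Call its members *candidates*, and let $Z^*$ be a candidate within $\varepsilon/8$ of $Z$.

A *cut* is a pair $(\bar g,\bar\theta)$, where $\bar g$ belongs to a fixed $\varepsilon/16$-net of $B_E$ and $\bar\theta\in[-1,5/4]$ is a multiple of $\varepsilon/16$. We may arrange that there are at most $M=(48/\varepsilon)^{d+1}$ cuts. A cut *removes* a candidate $Z'$ if $\|P_{Z'}\bar g\|\le\bar\theta$. Put

$$m=\left\lceil\sqrt{(d+1)/(k+1)}\,\right\rceil,\qquad \beta=M^{-1/m}.$$

The algorithm keeps a list, which initially contains all candidates. Call a cut *weak* if it removes a fraction less than $\beta$ of the current list. A given weak cut removes all of $m$ independent uniform samples from the list with probability less than $\beta^m=1/M$. Hence the list contains $Z_1,\dots,Z_m$, not necessarily distinct, such that no weak cut removes all of them. They can be found without evaluating $F$.

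In each round, choose such candidates and apply Lemma 2.2 to $V=Z_1+\dots+Z_m$. If no $\varepsilon$-solution is found, round $(g,\theta)$ to a cut with

$$\|\bar g-g\|\le\varepsilon/16,\qquad \theta+3\varepsilon/16\le\bar\theta\le\theta+\varepsilon/4.$$

By (4), this cut removes every $Z_i$, so it is not weak. It does not remove $Z^*$, since

$$\|P_{Z^*}\bar g\|\ge\theta+\varepsilon/2-\varepsilon/8-\varepsilon/16>\bar\theta.$$

Delete from the list all candidates removed by this cut.

Each unsuccessful round shrinks the list by a factor at most $1-\beta$, and $Z^*$ is never deleted. The algorithm therefore stops within $1+\beta^{-1}d^2\log(24/\varepsilon)$ rounds. Let $q=\sqrt{(k+1)(d+1)}$. Then $(d+1)/m\le q$ and $\dim V\le(k+1)m\le2q$. Also $4d^2\le q^4\le e^{4q}$ and $\log(24/\varepsilon)\le(24/\varepsilon)^q$. The number of evaluations is thus at most

$$4d^2\log(24/\varepsilon)\,(48/\varepsilon)^q\,(216/\varepsilon^2)^{2q}\le(40/\varepsilon)^{6q}.$$

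Since $q\le2\sqrt{kd}$, the theorem follows. ∎

The lower bound needs a selection lemma. Put $\chi(t)=\min\{1,\max\{0,t\}\}$. For $N=2^\ell$ with $\ell\ge1$, a *profile* is a vector $a$ with $0=a_0\le a_1\le\dots\le a_N=1$. The lemma selects a few indices in the range where the profile rises, with a Lipschitz constant that is only logarithmic in $N$. Its use of dyadic scales is in the spirit of Cole and Vishkin [7].

**Lemma 2.4.** *There is a mapping $\lambda$ from the profiles into $[0,1]^N$, which is $8\ell$-Lipschitz in the maximum norms, such that for every profile $a$:*

(i) *$\lambda(a)$ has at most eight nonzero coordinates, one of which is at least $1/8$;*

(ii) *if $\lambda_\tau(a)>0$, then $a_\tau>1/8$ and $a_{\tau-1}<1$.*

**Proof.** Put $u_\tau=\min\{a_\tau,1-a_{\tau-1}\}$ for $1\le\tau\le N$. Every superlevel set of $u$ is an interval of integers. If $\tau_0$ is the first index with $a_{\tau_0}\ge1/2$, then $u_{\tau_0}\ge1/2$.

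For $0\le\nu\le\ell$, let $h_\nu$ be the $2^\nu$-th largest of the numbers $u_\tau$, and let $h_{\ell+1}=0$. Define

$$\nu^*=\sum_{\nu=1}^{\ell}\chi(8h_\nu-2),$$

$$\lambda_\tau(a)=\max_{\nu\ge0,\ 2^\nu\mid\tau}\ \chi\Big(\min\Big\{1-|\nu-\nu^*|,\ \ u_\tau-\tfrac18,\ \max_{|\sigma-\tau|<2^\nu}u_\sigma-\tfrac38\Big\}\Big).$$

The numbers $u_\tau$ and $h_\nu$ are 1-Lipschitz in $a$. This gives the Lipschitz bound, and (ii) is immediate.

The sequence $h_\nu$ is nonincreasing and $h_0\ge1/2$. Hence $\nu^*$ lies between the last index with $h_\nu\ge3/8$ and the last index with $h_\nu>1/4$. Every integer $\nu$ with $|\nu-\nu^*|<1$ therefore satisfies

$$h_\nu>1/4,\qquad h_{\nu+1}<3/8.$$

There are at most two such $\nu$. For each of them, the interval $\{u>3/8\}$ has fewer than $2^{\nu+1}$ points, so at most four multiples of $2^\nu$ are at distance less than $2^\nu$ from it. Thus at most eight coordinates are nonzero.

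Finally, take $\nu$ with $|\nu-\nu^*|\le1/2$. The interval $\{u>1/4\}$ contains $2^\nu$ consecutive integers including $\tau_0$. One of them is a multiple $\tau$ of $2^\nu$, and then $\lambda_\tau(a)\ge1/8$. ∎

**Theorem 2.5.** *There are absolute constants $c_1,c_2>0$ with the following property. Suppose that $K\cap B_E$ contains a closed ball of $E$ of radius $\rho>0$, that $kd\ge c_2$, and that $0<\varepsilon\le\rho d^{-90}$. Then every randomized algorithm making at most $(\rho/\varepsilon)^{c_1\sqrt{kd}}$ evaluations fails, for some $F\in\mathcal F$, to return an $\varepsilon$-solution with probability greater than $1/2$.*

The test set will encode a random vector $\omega\in\mathbb R^n$, where $n$ is of order $\sqrt{kd}$. The value of $F$ will be independent of $\omega$ unless one of two events occurs. One is that $\omega$ nearly lies in a subspace of codimension at least $n/2$ determined by the query. The other is that a selected vector $s$ nearly vanishes.

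We postpone the second event by means of a long hidden sequence, following the idea of the hidden path in [11]. Moving past the last obstructed term of a sequence is also the mechanism of familiar fixed-point-free mappings [10]. The simulation in Step 6 is the usual argument for random chains, as in [9].

**Proof.** *Step 1: parameters.* Put

$$k_0=\min\{k,\lfloor d/2\rfloor\},\qquad r=\big\lfloor\sqrt{d/(2k_0)}\big\rfloor,\qquad n=k_0r.$$

Then $\sqrt{kd}/5\le n\le d$. Choose $c_2$ so large that $n\ge2^{18}$. Put

$$\delta=(\varepsilon/\rho)^{1/90},\qquad \eta=\delta^{22},$$

so that $\delta\le1/n\le2^{-18}$. Let $N=2^\ell$ be the largest power of 2 not exceeding $\delta^{-n/30}$. Then $\ell\le\delta^{-2}$ and

$$N-2\ge\delta^{-n/40}\ge(\rho/\varepsilon)^{\sqrt{kd}/18000}.$$

It suffices to treat algorithms making $N-2$ evaluations.

Split $\mathbb R^n$ into $k_0$ blocks of size $r$, and write $|\cdot|$ for its Euclidean norm. Let $\mathcal S$ be the space of symmetric block-diagonal matrices with the Frobenius inner product, and let $\pi$ take a symmetric matrix to its block-diagonal part. The space $E_0=\mathbb R^n\times\mathcal S$ has dimension at most $2k_0r^2\le d$. We identify it isometrically with a subspace of $E$ and denote its unit ball by $B_0$.

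*Step 2: two matrices.* Let $\xi=(p,X)\in B_0$, and let $\mu$ be the $\lceil n/2\rceil$-th smallest eigenvalue of $X$. Applying $\chi$ to symmetric matrices through their eigenvalues, define

$$\Pi=\chi\Big(I+\frac{\mu I-X}{\eta}\Big),\qquad \Gamma=\chi\Big(I+\frac{X-\mu I}{\eta}\Big),$$

$$b=\Gamma p,\qquad W=\Gamma\Big(I-\frac{bb^T}{|b|^2+\eta^2}\Big).$$

Then $\Pi\in\mathcal S$, $0\le\Pi\le I$, and $W$ has operator norm at most 1. The matrix $\Pi$ fixes the eigenvectors of $X$ with eigenvalue at most $\mu$, and $\Gamma$ fixes those with eigenvalue at least $\mu$. Hence

$$\dim\ker(\Pi-I)\ge n/2,\qquad \dim\ker(W^T-I)\ge n/2-1. \tag{5}$$

Let $s=Wv$ with $|v|\le1$. Then

$$|\langle s,p\rangle|\le\frac{|b|\eta^2}{|b|^2+\eta^2}\le\eta,\qquad s^TXs\ge(\mu-\eta)|s|^2,\qquad \operatorname{tr}(\Pi X)\le(\mu+\eta)\operatorname{tr}\Pi. \tag{6}$$

Indeed, $\Gamma$ vanishes on the eigenvectors with eigenvalue at most $\mu-\eta$, and $\Pi$ vanishes on those with eigenvalue at least $\mu+\eta$.

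We use two standard facts about symmetric matrices [2]. Ordered eigenvalues are 1-Lipschitz in the operator norm. An $L$-Lipschitz real function induces an $L$-Lipschitz matrix function in the Frobenius norm. It follows that $\Pi$ and $\Gamma$ are $\delta^{-23}$-Lipschitz on $B_0$. The derivative of $b\mapsto bb^T/(|b|^2+\eta^2)$ has norm at most $2/\eta$, so $W$ is $\delta^{-46}$-Lipschitz in the operator norm.

*Step 3: the hidden sequence.* Fix $v_1,\dots,v_N$ in the unit ball of $\mathbb R^n$. For $J\subset\{1,\dots,N\}$, let $\operatorname{vol}_J(\xi)$ be the $|J|$-dimensional volume of the parallelepiped spanned by the vectors $W(\xi)v_\tau$, $\tau\in J$. Put $\operatorname{vol}_\emptyset=1$.

For $1\le j\le N$, define a profile $a^j(\xi)$ by $a^j_0=0$ and

$$a^j_\tau=\min\big\{\delta^{-|J|}\operatorname{vol}_J:\ J\subset\{\tau,\dots,j-1\},\ |J|\le8\big\},\qquad 1\le\tau\le N.$$

The empty set is allowed, so $a^j_\tau\le1$, with equality for $\tau\ge j$. Put

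$$s^j=\tfrac18\,W\sum_{\tau=1}^N\lambda_\tau(a^j)v_\tau,\qquad \Psi_j=\Big(s^j,\ (\operatorname{tr}\Pi)\,\pi\big(s^j(s^j)^T\big)-|s^j|^2\,\Pi\Big)\in E_0.$$

By Lemma 2.4, $|s^j|\le1$ and $\lambda(a^j)$ is supported in $\{1,\dots,j\}$. Thus **the mapping $\Psi_j$ depends only on $v_1,\dots,v_j$.**

Write $s=s^N$ and $\Psi=\Psi_N$. By (6),

$$\langle\xi,\Psi\rangle=\langle s,p\rangle+(\operatorname{tr}\Pi)\,s^TXs-|s|^2\operatorname{tr}(\Pi X)\ge-3n\eta\ge-3\delta^{21}. \tag{7}$$

*Step 4: the instance.* Fix $\omega=(\omega_1,\dots,\omega_{k_0})$ in the unit ball of $\mathbb R^n$, written in blocks. Define

$$D_0=\Big\{\tfrac14\Big((\theta_1\omega_1,\dots,\theta_{k_0}\omega_{k_0}),\ \tfrac1n\pi(\omega\omega^T)\Big):\ \theta\in[-1,1]^{k_0}\Big\}.$$

This is a compact convex subset of $\frac12B_0$ of dimension at most $k$.

Put $\Delta(\xi)=|s|^2\,\omega^T\Pi\omega$, and let $t_i$ be the inner product of the $i$-th blocks of $s$ and $\omega$. Let $\zeta\in D_0$ correspond to $\theta_i=-\operatorname{sgn}t_i$. Since $|t_i|\le1$ and $\operatorname{tr}\Pi\le n$,

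$$4\langle\zeta,\Psi\rangle=-\sum_i|t_i|+\frac{\operatorname{tr}\Pi}{n}\sum_it_i^2-\frac{\Delta}{n}\le-\frac{\Delta}{n}.$$

Together with (7), this shows that $\langle\xi-\zeta,\Psi\rangle>0$ whenever $\Delta\ge\delta^{19}/2$. Define

$$\varphi=\chi(2\delta^{-19}\Delta-1),\qquad \Phi(\xi)=\varphi\,\Psi(\xi)+(1-\varphi)(\xi-P_{D_0}\xi).$$

Every $\zeta\in D_0$ satisfies $\langle\xi-\zeta,\xi-P_{D_0}\xi\rangle\ge\|\xi-P_{D_0}\xi\|^2$. Consequently, for each $\xi\in B_0$ there is $\zeta\in D_0$ with

$$\langle\xi-\zeta,\Phi(\xi)\rangle\ge0,\quad\text{strictly if }\xi\notin D_0. \tag{8}$$

We next estimate Lipschitz constants on $B_0$. Volume is the norm of an exterior product of vectors of length at most 1, so $a^N$ is $8\delta^{-54}$-Lipschitz. Two values of $\lambda$ differ in at most sixteen coordinates, so Lemma 2.4 makes $s$ a $\delta^{-57}$-Lipschitz mapping. Hence $\varphi$ is $6\delta^{-76}$-Lipschitz and $\Psi$ is $\delta^{-59}$-Lipschitz. Also $\|\Psi\|\le2n$. It follows that $\Phi$ is $\delta^{-78}$-Lipschitz and $\|\Phi\|\le2n$.

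By hypothesis, $K\cap B_E$ contains a set $A=x_0+\rho B_0$. For $x\in K$ put

$$\hat x=(P_Ax-x_0)/\rho\in B_0,\qquad F(x)=\tfrac12\big[x-P_Ax+\rho\delta^{78}\Phi(\hat x)\big]. \tag{9}$$

Then $F$ is 1-Lipschitz. Let $\zeta\in\frac12B_0$ and $z=x_0+\rho\zeta$. The point $z-\rho\delta^{78}\Phi(\hat x)$ lies in $A$, so

$$\big\langle x-P_Ax,\ P_Ax-z+\rho\delta^{78}\Phi(\hat x)\big\rangle\ge0.$$

Expanding (9) now gives

$$2\langle x-z,F(x)\rangle\ge\|x-P_Ax\|^2+\rho^2\delta^{78}\langle\hat x-\zeta,\Phi(\hat x)\rangle. \tag{10}$$

By (8) and (10), $D=x_0+\rho D_0$ is a test set. Thus $F\in\mathcal F$ for every choice of $v_1,\dots,v_N,\omega$.

Let $F_j$ be given by (9) with $\Psi_j$ in place of $\Phi$. It depends only on $v_1,\dots,v_j$.

*Step 5: quiet points.* For $1\le j\le N-1$, call $x\in K$ *$j$-quiet* if the matrices at $\hat x$ satisfy $\omega^T\Pi\omega\ge\delta^2$ and

$$\operatorname{dist}\big(Wv_\sigma,\ \operatorname{span}\{Wv_\tau:\tau\in J\}\big)\ge\delta\qquad\text{whenever }\sigma\ge j,\ \ \sigma\notin J,\ \ |J|\le7. \tag{11}$$

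We claim that if $x$ is $j$-quiet, then $F(x)=F_j(x)$ and $x$ is not an $\varepsilon$-solution.

By (11), deleting an index $\sigma\ge j$ from a set $J$ with $|J|\le8$ cannot increase $\delta^{-|J|}\operatorname{vol}_J$. Hence $a^N=a^j$ and $\Psi=\Psi_j$ at $\hat x$.

Let $J$ be the support of $\lambda(a^N)$. Then $J\subset\{1,\dots,j\}\subset\{1,\dots,N-1\}$, and Lemma 2.4(ii) gives

$$\delta^{-|J|}\operatorname{vol}_J\ge a^N_{\min J}>1/8.$$

Each vector $Wv_\tau$, $\tau\in J$, is at distance at least $\operatorname{vol}_J$ from the span of the others, because all these vectors have length at most 1. One of their weights is at least $1/8$. Therefore $|s|\ge\delta^8/512$ and $\Delta\ge2^{-18}\delta^{18}\ge\delta^{19}$. Thus $\varphi=1$ and $F(x)=F_j(x)$.

We also have $\|\Phi(\hat x)\|\ge|s|\ge\delta^9$. For $\zeta=-\Phi(\hat x)/(2\|\Phi(\hat x)\|)$, inequality (7) gives

$$\langle\hat x-\zeta,\Phi(\hat x)\rangle\ge\delta^9/2-3\delta^{21}\ge\delta^9/4.$$

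If $x$ were an $\varepsilon$-solution, (1) would imply $\langle x-z,F(x)\rangle\le\varepsilon\|x-z\|$ for all $z\in K$. Writing $\alpha=\|x-P_Ax\|$, we would obtain from (10)

$$\alpha^2+\rho^2\delta^{87}/4\le2\varepsilon(\alpha+2\rho)\le\alpha^2+\varepsilon^2+4\varepsilon\rho.$$

This is impossible because $\varepsilon=\rho\delta^{90}$. The claim is proved.

*Step 6: the probability estimate.* Let $v_1,\dots,v_N,\omega$ be independent and uniform in the unit ball of $\mathbb R^n$. The product of the unit balls of a subspace $L$ and of $L^\perp$ lies in the ball of radius $\sqrt2$. Comparing volumes, we find that a uniform vector $v$ satisfies

$$\Pr\big(|P_Lv|<\delta\big)\le2^{n/2}\delta^{\dim L}\le\delta^{n/3}\qquad\text{if }\dim L\ge n/2-8. \tag{12}$$

Fix the seed of the algorithm. Consider an auxiliary run in which its $j$-th query $x_j$ is answered by $F_j(x_j)$, and let $x_{N-1}$ be its output. Then $x_j$ depends only on $v_1,\dots,v_{j-1}$.

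Fix $j$, $\sigma$ and $J$ as in (11), and condition on all the vectors except $v_\sigma$. This determines $W=W(\hat x_j)$ and the subspace

$$L=\ker(W^T-I)\cap\{v_\tau:\tau\in J\}^\perp.$$

By (5), $\dim L\ge n/2-8$. Since $P_LW=P_L$, the distance in (11) is at least $|P_Lv_\sigma|$. So (12) bounds the probability that this instance of (11) fails by $\delta^{n/3}$. Likewise, (5) and (12) bound the probability of $\omega^T\Pi(\hat x_j)\omega<\delta^2$ by $\delta^{n/3}$.

For each $j$ there are at most $N^8$ pairs $(\sigma,J)$. Hence every $x_j$ is $j$-quiet, except on an event of probability at most

$$2N^9\delta^{n/3}\le2\delta^{n/30}<1/2.$$

Outside this event, Step 5 and induction show that the auxiliary run is the actual run on $F$, and that its output is not an $\varepsilon$-solution. Averaging over the seed, we obtain a fixed $F\in\mathcal F$ on which the algorithm fails with probability greater than $1/2$. ∎

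Combining the two theorems gives the square-root law.

**Corollary 2.6.** *Let $Q(\varepsilon)$ be the least number of evaluations with which an algorithm finds an $\varepsilon$-solution for every $F\in\mathcal F$. The algorithm may be required to be deterministic, or may be randomized with success probability at least $1/2$. Suppose that $K\cap B_E$ contains a closed ball of $E$ of radius $\rho>0$, that $kd\ge c_2$, and that $0<\varepsilon\le\min\{\rho^2,\rho d^{-90}\}$. Then*

$$\tfrac{c_1}{2}\sqrt{kd}\ \le\ \frac{\log Q(\varepsilon)}{\log(1/\varepsilon)}\ \le\ 24\sqrt{kd}.$$

*In particular, this holds for $H=E=\mathbb R^d$ and $K=\mathbb R^d_+$ or $K=\mathbb R^d$ whenever $kd\ge c_2$ and $0<\varepsilon\le d^{-91}$.*

**Proof.** The assumptions give $\rho/\varepsilon\ge\varepsilon^{-1/2}$ and $40/\varepsilon\le\varepsilon^{-2}$, so the bounds follow from Theorems 2.3 and 2.5. For the two cones mentioned we may take $\rho=1/(1+\sqrt d)\ge1/d$. ∎

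For $k=d$, Corollary 2.6 has the same order of exponent as the fixed point bounds in [4, 5, 11]. Those bounds have better constants. We do not determine the order of $\log Q(\varepsilon)$ when $H$ is infinite-dimensional and no subspace containing $D$ is given.
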